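# Sparse constraints cannot pin a planar height function: reconstruction, discrete symmetries and hard discs on fine lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integer-valued field $h$ on a box of $\mathbb Z^2$ is hidden. We observe data $Y$, given which $h$ is a finite-range gradient Gibbs field. Can the height in the middle of the box be recovered? Call a site *stiff* if changing its height by one changes some term of the Hamiltonian by more than $\varepsilon$. We prove that recovery is impossible when the stiff sites obey a Peierls bound with parameter $\varepsilon$, for some $\varepsilon>0$ depending only on the range. The interaction may be random, non-convex, discontinuous or hard-core. This has three consequences.

- The reconstruction transition found by Garban and Sepúlveda for the Gaussian free field occurs, in its pointwise form, for every nearest-neighbour gradient field on the two-dimensional torus whose potential $V$ is even, measurable, bounded below and bounded near $0$, with $e^{-V}$ integrable.
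- A Gibbs measure of a finite-range planar spin system is invariant under any on-site symmetry, even of finite order, whose stiff sites obey such a bound.
- Hard discs of large diameter $D$ centred on $\mathbb Z^2$ break no lattice translation at fugacity $\lambda\le c/D$. As $D\to\infty$, this range reaches densities arbitrarily close to close packing.

The proof uses no Fourier analysis, duality or correlation inequality.

## 1. Introduction

### 1.1. Main result

Write $|x|$ for the supremum norm and $\Lambda_r=\{x\in\mathbb Z^2:|x|\le r\}$. Fix an integer $R\ge1$ and put $B_x=x+\Lambda_R$. A random set $S$ is **$p$-sparse** if $\mathbb P[F\subset S]\le p^{|F|}$ for every finite deterministic set $F$.

**Definition 1.1.** A *height model* of range $R$ on $\Lambda_n$ is a pair $(Y,h)$ of random variables, with $h:\mathbb Z^2\to\mathbb Z$, such that $Y$ determines $h$ outside $\Lambda_n$ and
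$$\mathbb P[h\mid Y]\ \propto\prod_{x\in\Lambda_{n+R}}w_x(h).$$
The weights $w_x:\mathbb Z^{B_x}\to[0,\infty)$ depend measurably on $Y$ and satisfy $w_x(h+1)=w_x(h)$.

A site $y\in\Lambda_n$ is **$\varepsilon$-stiff** if $|\log w_x(h\pm\mathbf 1_y)-\log w_x(h)|>\varepsilon$ for some $x$ and some sign, where $\log0=-\infty$.

**Theorem 1.2.** *For all $R\ge1$ and $\delta>0$ there exist $\varepsilon\in(0,1)$ and $n_0$ with the following property. Let $n\ge n_0$, and let $(Y,h)$ be a height model of range $R$ on $\Lambda_n$ whose set of $\varepsilon$-stiff sites is $\varepsilon$-sparse. Then, for $1\le k\le n/2$,*
$$d_{\rm TV}\big((Y,h|_{\Lambda_k}),\,(Y,h|_{\Lambda_k}+1)\big)\le\frac{\delta}{\sqrt{\log(n/k)}}.\tag{1.1}$$

Sparsity is required only under the joint law of $(Y,h)$. No estimate uniform in $Y$ or in the boundary condition is needed.

Let $f$ be supported in $\Lambda_k$ with $\sum f=1$, write $\langle h,f\rangle=\sum_x h(x)f(x)$, and let $\hat X$ be any function of $Y$. Test (1.1) on the events $\{\langle h,f\rangle-\hat X<u\}$. The probability that the error lies in a given half-open unit interval is then at most the right side of (1.1). Hence
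$$\mathbb P\big[|\hat X-\langle h,f\rangle|\le t\big]\le\frac{(2t+1)\delta}{\sqrt{\log(n/k)}}.\tag{1.2}$$
In particular, every estimator of $h(0)$ has mean square error at least $c\log n$ for large $n$.

Garban and Sepúlveda [GS] showed that the Gaussian free field $\phi$ can be recovered from $e^{iT\phi}$ for small $T$, and cannot for large $T$. Theorem 1.2 shows that the Gaussian structure is not needed.

Call $V:\mathbb R\to(-\infty,\infty]$ *admissible* if it is even, Borel, bounded below and bounded near $0$, and $\int e^{-V}<\infty$. The associated gradient field on $(\mathbb Z/2N\mathbb Z)^2$, $N\ge2$, has $\phi(0)=0$ and density proportional to $\prod_e e^{-V(\nabla_e\phi)}$. On the torus, $|x|$ denotes the distance to $0$.

**Theorem 1.3.** *Let $V$ be admissible. There exist $0<T^-\le T^+<\infty$ and $n_1$, independent of $N$, such that the following holds.*

*(a) If $T<T^-$, there is a function $\hat\phi$ of $e^{iT\phi}$ with $\mathbb P[\hat\phi(x)=\phi(x)]\ge9/10$ for every $x$.*

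*(b) Let $T>T^+$, $|x|\ge n_1$ and $1\le k\le|x|/4$. For every $f$ supported in $x+\Lambda_k$ with $\sum f=1$, every function $\hat X$ of $e^{iT\phi}$ and every $t\ge0$,*
$$\mathbb P\big[|\hat X-\langle\phi,f\rangle|\le t\big]\le\frac{1+Tt}{10\sqrt{\log(|x|/k)}}.$$

For $k=1$, part (b) gives a mean square error of at least $cT^{-2}\log|x|$. For $k$ of order $N$, it says that macroscopic averages cannot be recovered.

### 1.2. Discrete symmetries and hard particles

Let $(\mathcal S,\nu)$ be a standard Borel space with a $\sigma$-finite measure, and let $\tau$ be a bimeasurable bijection of $\mathcal S$ preserving $\nu$. Let $W_x:\mathcal S^{B_x}\to[0,\infty)$, $x\in\mathbb Z^2$, be measurable weights that do not change when $\tau$ is applied to all spins. A Gibbs measure is a law on $\mathcal S^{\mathbb Z^2}$ whose conditional density in each finite set $\Lambda$, with respect to $\nu^{\otimes\Lambda}$, is proportional to $\prod_{x\in\Lambda+\Lambda_R}W_x$. Here $y$ is $\varepsilon$-stiff if applying $\tau$ or $\tau^{-1}$ at $y$ alone changes some $\log W_x$ by more than $\varepsilon$.

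**Theorem 1.4.** *There is $\varepsilon_0=\varepsilon_0(R)>0$ such that every Gibbs measure under which the $\varepsilon_0$-stiff sites are $\varepsilon_0$-sparse is invariant under $\tau$.*

For example, take a continuous, rotation-invariant, translation-invariant interaction of finite range, and restrict the spins to the $q$-th roots of unity. At any fixed temperature no site is stiff once $q$ is large, so the $\mathbb Z/q\mathbb Z$ symmetry is unbroken.

The method also applies to spatial symmetries. Fix a norm $\|\cdot\|$ on $\mathbb R^2$. Let $\nu$ now be a $\mathbb Z^2$-periodic Borel measure on $\mathbb R^2$, and set $\lambda=\nu([0,1)^2)$. A *hard-particle Gibbs measure* of diameter $D$ is the law of a point process $X$ with the following property. Given $X$ outside a bounded set, its restriction to that set is a Poisson process of intensity $\nu$, conditioned on $\|y-y'\|\ge D$ for all pairs of particles of $X$.

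**Theorem 1.5.** *There are $c>0$ and $D_0$, depending only on the norm, such that if $D\ge D_0$ and $\lambda\le c/D$, then every hard-particle Gibbs measure is invariant under all translations of $\mathbb Z^2$.*

If $\nu$ is $\lambda$ times the counting measure on $\mathbb Z^2$, this is the hard-core lattice gas at fugacity $\lambda$. If $\nu=e^{-U}dx$, it is a continuum gas on a periodic substrate $U$ of arbitrary strength.

**Remark 1.6.** Standard uniqueness criteria for the lattice gas stop at $\lambda\asymp D^{-2}$. The range $\lambda\le c/D$ includes every fixed continuum activity $\lambda D^2$ once $D$ is large.

To see which densities it reaches, let $\varrho_*D^{-2}$ be the number density of a densest continuum packing. Dilate that packing by $1+s$ and move each particle to one of about $s^2D^2$ nearby sites. Let $\varrho D^{-2}$ be the density of a translation-invariant Gibbs measure. The variational principle gives
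$$\varrho\log(e\lambda D^2/\varrho)\ge(1+s)^{-2}\varrho_*\log(c's^2\lambda D^2).$$
So $\varrho\to\varrho_*$ when $\lambda=c/D$ and $D\to\infty$.

### 1.3. Motivations and earlier work

1. *Delocalisation of integer-valued fields.* Fröhlich and Spencer [FS] proved high-temperature delocalisation for the discrete Gaussian and solid-on-solid models, and found the massless phase of clock models. In [GS], their method was extended to Gaussian fields on arbitrarily shifted fibres.

   Lammers [L] treated symmetric convex potentials, including Lipschitz constraints, on cubic planar graphs. Tilted models and scale mixtures of Gaussians are treated in [AHPS, OS, DEG], and [DEG] also allows percolation disorder. The preprint [O] obtains the scaling limit of the discrete Gaussian model throughout its rough phase. These works rely on Gaussian structure, analyticity or convexity of the interaction. Theorem 1.2 uses none of them.

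2. *The Mermin–Wagner theorem.* For continuous symmetries, the argument of [DS, P] has been extended to non-smooth interactions [ISV], to hard discs [R] and to surfaces with hard constraints [MP]. These proofs deform a configuration by arbitrarily small amounts, which is impossible for a discrete group. Theorems 1.2 and 1.4 show that a single generator which is usually cheap to apply is enough.

3. *Floating solids.* Two-dimensional systems are predicted not to lock to an anisotropy or a substrate of sufficiently short period [JKKN, NH]. At very large fugacity, lattice gases of discs or squares do break translation symmetry [MSS, HP]. Theorem 1.5 shows that this requires $\lambda>c/D$. Applied to Lebesgue measure after rescaling, it also recovers Richthammer's theorem [R] for continuum hard discs.

Our constants are very small, and we do not locate any threshold. Since (1.1) is averaged over $Y$, it does not contain the variance bound of [GS], which is uniform in the shifts.

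### 1.4. Idea of the proof

Adding uniform noise turns $h$ into a real field. Given suitable auxiliary variables, its density is a product of local factors. Most of them are invariant under all real constant shifts, and we call these *neutral*. The others are only $1$-periodic, and they are attached to a sparse set of *pinned* sites.

Integrate out the field in a large box around an isolated group of pinned sites. This produces a periodic function $Z$ of the surrounding values $\psi$. The central step is the decomposition
$$Z=Z^*+(Z-Z^*),\qquad Z^*(\psi)=\inf_{c\in\mathbb R}Z(\psi+c).$$
Both terms are nonnegative, and the first is exactly neutral. We toss a coin to choose between them. If $Z^*$ is chosen, the pinned group disappears.

A Mermin–Wagner estimate in successive annuli shows that the other outcome has polynomially small probability, with a large exponent. We repeat this at increasing scales until a macroscopic annulus contains no pinned site. The continuous Mermin–Wagner argument then applies there.

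Several ingredients are borrowed. Eliminating defects scale by scale goes back to [FS], and our islands are those of [G, DRS]. Splitting a weight into a smooth part and a sparse remainder comes from [ISV, R]. The use of two opposite shifts comes from [P], and the threshold variables from [ES]. Section 3 adapts the annealed Peierls argument of [GS].

## 2. Preliminaries

### 2.1. Sparse sets

A set is *$r$-separated* if its points are at mutual distance greater than $r$. A family of random sets is *$o(1)$-sparse* in some limit if it is $p$-sparse with $p\to0$, uniformly in the system size. We use the same terms for sets of edges and on the torus.

**Lemma 2.1.** *Let $p\le1$.*

*(i) A union of $q$ sets, each $p$-sparse, is $qp^{1/q}$-sparse.*

*(ii) If $\mathbb P[F\subset S]\le p^{|F|}$ for all $r$-separated $F$, then $S$ is $p^{1/|\Lambda_r|}$-sparse.*

*(iii) For fixed $r$, the $r$-neighbourhood of an $o(1)$-sparse set is $o(1)$-sparse.*

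*Proof.* For (i), assign each point of $F$ to a set containing it. There are $q^{|F|}$ assignments, and in each of them some set receives at least $|F|/q$ points. For (ii), every $F$ has an $r$-separated subset of size at least $|F|/|\Lambda_r|$. For (iii), a $2r$-separated $F$ lies in the neighbourhood of a $p$-sparse set with probability at most $(|\Lambda_r|p)^{|F|}$, and (ii) applies. ∎

### 2.2. Gradient fields on the torus

**Lemma 2.2.** *Let $V$ be admissible and let $H\subset\mathbb R$ be a symmetric Borel set. The edges with $\nabla_e\phi\in H$ are $o(1)$-sparse as $\int_He^{-V}\to0$.*

*Proof.* We may assume $V\ge0$ and $s:=\int_He^{-V}\le1$. Let $E$ be the set of horizontal edges in even rows. We use the chessboard estimate for reflections through lines of vertices [FILS]; see [MP] for gradient fields. For $F\subset E$, it states that
$$\mathbb P[\nabla_e\phi\in H\ \forall e\in F]\le\mathbb P[\nabla_e\phi\in H\ \forall e\in E]^{|F|/(4N^2)}.$$

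Choose a spanning tree containing at least $N^2$ edges of $E$, and discard the weights of the edges outside it. The unnormalised weight of the event on the right is then at most $s^{N^2}C^{N^2}$. The partition function is at least $c^{N^2}$, because $V$ is bounded near $0$. So the left side is at most $(C's^{1/4})^{|F|}$.

The other three classes of edges are images of $E$ under symmetries of the torus. Lemma 2.1(i) concludes the proof. ∎

### 2.3. A Lipschitz field with few stiff sites

**Lemma 2.3.** *For every $\varepsilon>0$ there is an integer $M\ge2$ with the following property. For every $n\ge2$ there is a random $\psi:\mathbb Z^2\to\mathbb R$, vanishing outside $\Lambda_n$, such that $h=\lfloor\psi\rfloor$ satisfies:*

*(i) $|\nabla_eh|\le M$ for every edge, and $\mathbb E[h(x)^2]\le C_\varepsilon\log n$;*

*(ii) $(\psi-h,h)$ is a height model of range $1$ whose $\varepsilon$-stiff sites are $\varepsilon$-sparse.*

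*Proof.* Put $\beta=M^{-3/2}$, and give $\psi$ the density proportional to
$$\prod_e e^{-\beta(\nabla_e\psi)^2/2}\,\mathbf 1\{|\nabla_e\psi|\le M\}.$$
Let $w_x$ collect the two edges $(x,x+e_1)$ and $(x,x+e_2)$.

This law is a Gaussian multiplied by an even log-concave function. By the Brascamp–Lieb inequality [BL], under any exponential tilt the variance of a linear functional is at most its Gaussian variance. Hence its Laplace transform is at most the Gaussian one. This gives the moment bound in (i). The Lipschitz bound is immediate.

A signed sum of gradients over an edge set $F$ has Gaussian variance at most $|F|/\beta$. Summing over signs gives
$$\mathbb P[|\nabla_e\psi|>M-1\ \forall e\in F]\le\big(2e^{-\beta(M-1)^2/2}\big)^{|F|}.$$
If no edge at $y$ has $|\nabla_e\psi|>M-1$, a unit move at $y$ changes each $\log w_x$ by at most $2\beta M$. Taking $M$ large and using Lemma 2.1 gives (ii). ∎

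## 3. Localisation regime

We prove Theorem 1.3(a). Let $\phi'$ be a conditionally independent copy of $\phi$ given $e^{iT\phi}$. If $\nabla_e\phi\ne\nabla_e\phi'$, one of the two gradients has modulus at least $\pi/T$. By Lemmas 2.1(i) and 2.2, these edges form a $p$-sparse set, with $p\to0$ as $T\to0$.

Suppose $\phi(x)\ne\phi'(x)$. Then these edges contain a minimal cut separating $0$ from $x$. The dual of that cut contains a cycle which surrounds $0$, surrounds $x$, or is non-contractible and so has length at least $2N$. There are at most $Cs^23^s$ such cycles of length $s$. For small $T$ we get
$$\mathbb P[\phi(x)\ne\phi'(x)]\le C\sum_{s\ge4}s^2(3p)^s\le\tfrac1{10}.$$

Let $\hat\phi(x)$ be a most likely value of $\phi(x)$ given $e^{iT\phi}$. Then $\mathbb P[\hat\phi(x)=\phi(x)]\ge\mathbb P[\phi'(x)=\phi(x)]\ge9/10$. ∎

## 4. Delocalisation regime

Sections 4.1–4.5 prove Theorem 1.2. Constants $C,C_1,C_2$ depend only on $R$. Put $K=|\Lambda_R|$ and $m=1000$. We choose first a scale $r_0=r_0(R)$, then an integer $\ell=\ell(R,\delta)$, and finally $\varepsilon$ and $n_0$. Put $L=2\ell+1$.

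### 4.1. From integer heights to a real field

Call $x\in\Lambda_{n-R}$ *flat* if $w_x(h+u)\ge e^{-\varepsilon LK}w_x(h)$ for all $u\in\mathbb Z^{B_x}$ with $|u|\le L$.

**Lemma 4.1.** *For fixed $L$, the non-flat sites are $o(1)$-sparse as $\varepsilon\to0$.*

*Proof.* Suppose $x$ is not flat. Join $h$ to an offending $h+u$ by a monotone path of at most $LK$ unit moves in $B_x$. Some move on this path is made at a stiff site. Let $h+u^x$ be the first configuration on the path with a stiff site in $B_x$. Each earlier move changes the total log-weight by at most $\varepsilon K$.

Let $F$ be $4R$-separated. Then the modifications $u^x$, $x\in F$, do not interact. If every site of $F$ is non-flat, $h'=h+\sum_{x\in F}u^x$ has a stiff site in each $B_x$, $x\in F$. Its conditional probability is at least $e^{-\varepsilon LK^2|F|}$ times that of $h$. Each $h'$ comes from at most $(2L+1)^{K|F|}$ configurations. Averaging over $Y$ and using sparsity,
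$$\mathbb P[\text{no site of }F\text{ is flat}]\le\big(e^{\varepsilon LK^2}(2L+1)^KK\varepsilon\big)^{|F|}.$$
Apply Lemma 2.1(ii). ∎

Define $\phi$ by adding independent uniform $[0,1)$ variables to $h$ in $\Lambda_n$, and set $\phi=h$ elsewhere. Take further independent uniform variables $\xi_x$, and put
$$\theta_x=\xi_xw_x(h),\qquad\chi_x(\psi)=\mathbf 1\{w_x(\lfloor\psi\rfloor)\ge\theta_x\}.$$
Given $(Y,\theta)$, the field $\phi|_{\Lambda_n}$ has Lebesgue density proportional to $\prod_x\chi_x(\phi)$.

Let $G_x$ be the Borel set of $\psi\in\mathbb R^{B_x}$ such that $\chi_x(\psi+c+u)=1$ for all constants $c\in\mathbb R$ and all $|u|\le\ell$. Fix a smooth probability density $\zeta$ supported in $\{|u|\le1\}$, and set
$$g_x(\psi)=\int\mathbf 1_{G_x}(\psi-\ell u)\,\zeta(u)\,du.$$
Then $0\le g_x\le\chi_x$, and $g_x(\psi+c)=g_x(\psi)$ for every real $c$. Writing $\operatorname{osc}_x(v)=\max_{B_x}v-\min_{B_x}v$, we also have
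$$|\partial_v^ig_x|\le C\,(\operatorname{osc}_x(v)/\ell)^i,\qquad i=1,2.\tag{4.1}$$

Given $(Y,\theta,\phi)$, declare each $x\in\Lambda_{n+R}$ independently *soft* with probability $g_x(\phi)^m$, and *pinned* otherwise. Let $P_0$ be the set of pinned sites, and let $\mathcal F_0=\sigma(Y,\theta,P_0)$. Given $\mathcal F_0$, the density of $\phi|_{\Lambda_n}$ is proportional to
$$\prod_{x\text{ soft}}g_x^m\ \prod_{x\in P_0}(\chi_x-g_x^m).\tag{4.2}$$

If $x$ is flat and $\xi_x\le e^{-\varepsilon LK}$, then $g_x(\phi)=1$, so $x$ is soft. Lemmas 4.1 and 2.1 therefore show that
$$P_0\cap\Lambda_{n-R}\text{ is }o(1)\text{-sparse as }\varepsilon\to0.\tag{4.3}$$

Finally, let $\gamma_x=g_x(\phi)^{-2}$ at soft sites and $\gamma_x=0$ elsewhere. Given $(Y,\theta,\phi)$, these variables are independent, and their moments of orders $1$ and $m/2$ are at most $1$. The Marcinkiewicz–Zygmund inequality gives, for $s\ge1$,
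$$\mathbb P\Big[\sum_{y\in x+\Lambda_s}\gamma_y>2|\Lambda_s|\ \Big|\ Y,\theta,\phi\Big]\le C|\Lambda_s|^{-m/4}\le Cs^{-500}.\tag{4.4}$$

### 4.2. The cost of a smooth shift

**Lemma 4.2.** *There is $C_1$ with the following property. Fix the functions $g_x$, a finite set $S$ of sites and a real function $v$. Put*
$$\rho_t(\phi)=\prod_{x\in S}\Big(\frac{g_x(\phi+tv)}{g_x(\phi)}\Big)^m,\qquad\alpha(\phi)=\min\Big(1,\ \frac{C_1}{\ell^2}\sum_{x\in S}\frac{\operatorname{osc}_x(v)^2}{g_x(\phi)^2}\Big).$$
*Let $\mathbf E$ be expectation under any law for which $g_x(\phi)>0$ on $S$ and $\mathbf E\rho_{\pm1}\le1$. Then*
$$\mathbf E(1-\rho_t)_+\le3\sqrt{\mathbf E\alpha},\qquad|t|\le1.$$

*Proof.* Put $s_x=\operatorname{osc}_x(v)/(\ell g_x(\phi))$. By (4.1) and $g_x\le1$,
$$g_x(\phi+tv)/g_x(\phi)=1+ta_x+O(s_x^2),\qquad|a_x|\le Cs_x.$$
If $\alpha<1$ and $C_1$ is large, all the $s_x$ are small. Taking logarithms then gives $\rho_t\ge e^{ta-\alpha}$, where $a=m\sum_xa_x$. So in all cases
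$$\rho_t\ge(1-\alpha)e^{ta}.$$

Averaging over $t=\pm1$ gives $\mathbf E[(1-\alpha)\cosh a]\le1$, and hence $\mathbf E[(1-\alpha)a^2]\le2\mathbf E\alpha$. Also $(1-\rho_t)_+\le\alpha+(1-\alpha)|a|$. The Cauchy–Schwarz inequality completes the proof. ∎

### 4.3. Removing the pinned sites

Let $r_{j+1}=r_j^{3/2}$. Take $r_0\ge2R$ so large that $\sum_j100r_j^{-1/4}\le1/2$ and that the comparisons between powers of $r_j$ made below hold. Put
$$A_j=\{x:\ x+\Lambda_{r_j}\subset\Lambda_{n-R}\setminus\Lambda_k\}.$$

A *factor* is a $[0,\infty]$-valued Borel function of the restriction of $\phi$ to a finite set, its *domain*, which is invariant under $\phi\mapsto\phi+1$. It is *neutral* if it is invariant under $\phi\mapsto\phi+c$ for every real $c$. Constant factors are discarded. For a factor $Z$, define
$$Z^*(\psi)=\operatorname*{ess\,inf}_{c\in[0,1]}Z(\psi+c).$$
The factor $Z^*$ is neutral. By Fubini's theorem, $Z^*\le Z$ almost everywhere. We ignore Lebesgue null sets, and use the conventions $0\cdot\infty=0$ and $\infty-\infty=0$.

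We construct increasing $\sigma$-fields $\mathcal F_j$ and the following $\mathcal F_j$-measurable data: a set $U_j$ of remaining sites with $\Lambda_k\subset U_j\subset\Lambda_n$, a set $P_j\subset P_0$, and a finite list of factors. They satisfy three properties.

- **(P1)** Given $\mathcal F_j$, the density of $\phi|_{U_j}$ is proportional to the product of the factors.
- **(P2)** Every domain lies in $U_j\cup\Lambda_n^c$ and has diameter at most $r_j$.
- **(P3)** Every factor is of one of three kinds. A *soft* factor is $g_x^m$ for a soft site $x$. A *rigid* factor is neutral, with domain inside a box marked at an earlier step. A *pinned* factor is attached to some $x\in P_j$, and has domain inside $x+\Lambda_{r_j}$.

For $j=0$, take $U_0=\Lambda_n$ and the factors in (4.2).

**Step $j$.** Write $r=r_j$ and $q=\lfloor\frac14\log_4r\rfloor$. An *island* is a nonempty set $I\subset P_j$ such that
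$$\operatorname{diam}I\le r,\qquad\operatorname{dist}(I,P_j\setminus I)>r_{j+1}/10.$$
Distinct islands are at distance greater than $r_{j+1}/10$. We *treat* each island that meets $A_{j+1}$, as follows.

Choose $z\in I\cap A_{j+1}$ by a fixed rule, and mark the box $z+\Lambda_{2r^{5/4}}$. For $1\le i\le q$, let $Q_i=U_j\cap(z+\Lambda_{4^ir})$. Let $Z_i$ be the integral over $\phi|_{Q_i}$ of the product of all factors whose domain meets $Q_i$. Then $Z_i$ is a factor, with domain in
$$z+(\Lambda_{4^ir+r}\setminus\Lambda_{4^ir}).$$

Remove $Q_q$ from the remaining sites, and delete the factors that meet it. Toss a fresh coin which succeeds with probability $Z_q^*(\phi)/Z_q(\phi)$.

- On success, add the rigid factor $Z_q^*$ and remove $I$ from $P_j$.
- On failure, keep $I$ and add the pinned factor $Z_q-Z_q^*$, attached to $z$.

Let $\mathcal F_{j+1}$ be generated by $\mathcal F_j$ and the outcomes of these coins.

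No factor meets the sets $Q_q$ of two different islands. Integrating over these sets and applying Bayes' rule gives (P1) at step $j+1$. Each new domain lies in its marked box, which gives (P2). Every pinned factor attached to $I$ has its domain in $Q_1$, and every other pinned factor misses $Q_q$. This gives (P3).

The procedure only adds random variables. The joint law of $(Y,\theta,\phi,P_0)$ is unchanged, so (4.4) can be used at every step.

Let $d_j$ be the largest pseudometric on $\mathbb Z^2$ which is bounded by $|x-y|$ and vanishes on each box marked before step $j$.

**Lemma 4.3.** *For all $x,y$, we have $d_j(x,y)\ge\frac12|x-y|-r_j$.*

*Proof.* Let $c_0=1$ and $c_{j+1}=c_j-100r_j^{-1/4}\ge1/2$. We prove $d_j(x,y)\ge c_j|x-y|-r_j$ by induction.

The boxes marked at step $j$ have diameter at most $a=4r_j^{5/4}$ and mutual distances at least $b=r_{j+1}/20$. A shortest route for $d_{j+1}$ visits $s$ distinct such boxes, and consists of $s+1$ segments measured by $d_j$. Let $\Sigma$ be the sum of the ordinary distances between the endpoints of these segments. Then $s\le\Sigma/b+1$ and $|x-y|\le\Sigma+sa$. Therefore
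$$d_{j+1}(x,y)-c_{j+1}|x-y|\ \ge\ \Big(c_j-c_{j+1}-\frac{r_j+a}{b}\Big)\Sigma-2r_j-a\ \ge\ -r_{j+1}.\qquad∎$$

### 4.4. The removal rarely fails

**Lemma 4.4.** *Let $\ell$ be large enough, depending on $R$. Let $P_j'$ be the union of the islands that fail at step $j$. For every $(r_{j+1}/2)$-separated set $F$,*
$$\mathbb P[F\subset P_j']\le r_j^{-400|F|}.$$

*Proof.* Condition on $\mathcal F_j$ and consider a treated island. Put $\kappa_i=1-Z_i^*/Z_i$. Let $\mathbb E_i$ and $\mathbb P_i$ denote conditioning on $\mathcal F_j$ and $\phi|_{U_j\setminus Q_i}$.

*One annulus.* Let $2\le i\le q$. Let $\Pi$ be the product of the factors that meet $Q_i$ but not $Q_{i-1}$. All of them are soft or rigid. Integrating over $\phi|_{Q_i\setminus Q_{i-1}}$, write
$$Z_i=\int Z_{i-1}^*\,\Pi+\int(Z_{i-1}-Z_{i-1}^*)\,\Pi=:Z'+Z''.$$
The term $Z'$ is neutral. Hence
$$Z_i-Z_i^*=Z''-(Z'')^*,\qquad Z''/Z_i=\mathbb E_i\kappa_{i-1}.\tag{4.5}$$

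Define
$$v=\min\Big(1,\ \frac{d_j(\,\cdot\,,\ z+\Lambda_{4^{i-1}r+r})}{4^{i-1}r}\Big).$$
This function vanishes on the domain of $Z_{i-1}$ and is constant on each rigid domain. By Lemma 4.3, it equals $1$ outside $z+\Lambda_{4^ir}$. It also satisfies $\operatorname{osc}_y(v)\le2R/(4^{i-1}r)$. Let $\rho_t$ and $\alpha_i$ be as in Lemma 4.2, for this $v$ and the soft factors in $\Pi$.

Fix boundary values $\psi$ with $0<Z''(\psi)<\infty$; if $Z''(\psi)=0$, then $\kappa_i=0$. Let $\mathbf E$ be expectation under the normalised integrand of $Z''(\psi)$. The change of variables $\phi\mapsto\phi+tv$ affects only the soft factors, so
$$Z''(\psi+t)\ge Z''(\psi)\,\mathbf E\rho_t.$$
Since $Z''$ is $1$-periodic, this gives $\mathbf E\rho_{\pm1}\le1$. Lemma 4.2 now yields
$$Z''-(Z'')^*\le3\sqrt{\mathbf E\alpha_i}\ Z''.$$
We have $\mathbf E\alpha_i=\mathbb E_i[\alpha_i\kappa_{i-1}]/\mathbb E_i[\kappa_{i-1}]$. With (4.5), this gives
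$$\kappa_i\le3\sqrt{\mathbb E_i[\alpha_i\kappa_{i-1}]\ \mathbb E_i[\kappa_{i-1}]}.\tag{4.6}$$

*All annuli.* Let $\eta=4^{-2000}/5$. Let $\mathcal B_I$ be the event that $\alpha_i>\eta^2$ for some $2\le i\le q$. Then $\alpha_i\le\eta^2+\mathbf 1_{\mathcal B_I}$. By (4.6) and the inequality of arithmetic and geometric means,
$$\kappa_i\le5\eta\,\mathbb E_i\kappa_{i-1}+2\eta^{-1}\mathbb P_i[\mathcal B_I].$$
Iterating from $\kappa_1\le1$ gives
$$\kappa_q\le\mathbb E_q\big[(5\eta)^{q-1}+4\eta^{-1}\mathbf 1_{\mathcal B_I}\big]\le C\,\mathbb E_q\big[r^{-500}+\mathbf 1_{\mathcal B_I}\big].\tag{4.7}$$

For a site $x$, let $\mathcal R_x$ be the union of the events in (4.4) over $s=2\cdot4^ir$, $1\le i\le q$. If $x\in I$, the soft sites entering $\alpha_i$ lie in $x+\Lambda_{2\cdot4^ir}$. So outside $\mathcal R_x$, every $\alpha_i$ is at most $C_2/\ell^2$. Choose $\ell$ with $C_2/\ell^2\le\eta^2$. Then $\mathcal B_I\subset\mathcal R_x$ whenever $x\in I$.

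*Several islands.* The points of $F$ lie in distinct islands. Given $\mathcal F_j$ and $\phi|_{U_{j+1}}$, the fields in the corresponding sets $Q_q$ are independent. The event $\mathcal B_I$ depends only on the field in its own $Q_q$ and on the conditioned values. We may therefore multiply the bounds (4.7) inside a single expectation, and obtain
$$\mathbb P[F\subset P_j']\le\mathbb E\prod_{x\in F}C\big(r^{-500}+\mathbf 1_{\mathcal R_x}\big).$$
Given $(Y,\theta,\phi)$, the events $\mathcal R_x$, $x\in F$, involve disjoint sets of independent variables. By (4.4), the right side is at most $(Cr^{-500})^{|F|}\le r^{-400|F|}$. ∎

**Proposition 4.5.** *If $\varepsilon$ is small enough, then for every $j$ and every $(r_j/2)$-separated $F\subset A_j$,*
$$\mathbb P[F\subset P_j]\le r_j^{-20|F|}.$$

*Proof.* The case $j=0$ follows from (4.3). Assume the bound at step $j$, and write $r=r_j$.

A point $x\in P_{j+1}\cap A_{j+1}$ either belongs to $P_j'$ or lies in no island. In the second case, $P_j\cap(x+\Lambda_{r/2})$ is not an island. So $x$ has a *partner* $y\in P_j$ with
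$$r/2<|x-y|\le r_{j+1}/5.$$
There are at most $r^3$ possible partners, and all of them lie in $A_j$.

Let $F\subset A_{j+1}$ be $(r_{j+1}/2)$-separated, and fix a partition $F=F_1\sqcup F_2$. The points of $F_1$ together with their partners form an $(r/2)$-separated set. By induction, the probability that $F_1\subset P_j$ and all its points have partners is at most $r^{-37|F_1|}$. By Lemma 4.4, $\mathbb P[F_2\subset P_j']\le r^{-400|F_2|}$.

Use $\min(a,b)\le a^{0.9}b^{0.1}$ and sum over partitions:
$$\mathbb P[F\subset P_{j+1}]\le(r^{-33.3}+r^{-40})^{|F|}\le r^{-30|F|}=r_{j+1}^{-20|F|}.\qquad∎$$

### 4.5. Proof of Theorem 1.2

Take $n$ large. We may assume $k\ge n^{3/4}$. Indeed, raising $k$ to $\lceil n^{3/4}\rceil$ can only increase the left side of (1.1), and it changes $\log(n/k)$ by a factor of at most $5$.

Choose $J$ with $r_J\le\sqrt n<r_{J+1}$, so that $r_J>n^{1/3}$. By Proposition 4.5,
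$$\mathbb P[P_J\cap A_J\ne\emptyset]\le9n^2r_J^{-20}\le9n^{-4}.$$
Condition on $\mathcal F_J$ and suppose $P_J\cap A_J=\emptyset$. Each pinned domain then lies inside $\Lambda_{k+2\sqrt n}$ or outside $\Lambda_{n-3\sqrt n}$. Put
$$s(x)=k+2d_J(x,\Lambda_{k+2\sqrt n}),\qquad v(x)=\Big(1-\frac{\log(s(x)/k)}{\log(3n/(4k))}\Big)_+.$$

Lemma 4.3 gives $s(x)\ge\max(k,|x|-4\sqrt n)$. Thus $v=1$ on $\Lambda_{k+2\sqrt n}$ and $v=0$ outside $\Lambda_{n-3\sqrt n}$. Moreover,
$$\operatorname{osc}_x(v)\le\frac{C}{(k+|x|)\log(n/k)}.\tag{4.8}$$

The function $v$ is an integer constant on each pinned domain, and a real constant on each rigid domain. Adding $\pm v$ therefore changes only the soft factors. Let $\mathfrak p$ be the conditional density of $\phi|_{U_J}$, and apply Lemma 4.2 to all remaining soft factors. We have $\rho_{\pm1}=\mathfrak p(\phi\pm v)/\mathfrak p(\phi)$, which has mean at most $1$. Hence
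$$d_{\rm TV}\big(\mathfrak p,\mathfrak p(\cdot+v)\big)=\mathbb E[(1-\rho_1)_+\mid\mathcal F_J]\le3\sqrt{\mathbb E[\alpha\mid\mathcal F_J]}.$$

The bound (4.8) is deterministic, and $\mathbb E\gamma_x\le1$. Summing over $x\in\Lambda_{n+R}$ gives $\mathbb E\alpha\le C/(\ell^2\log(n/k))$.

Now restrict to $\Lambda_k\subset U_J$, where $v=1$, take integer parts, and average over $\mathcal F_J$. The left side of (1.1) is at most
$$9n^{-4}+\frac{C}{\ell\sqrt{\log(n/k)}}.$$
Choose $\ell$ large in terms of $R$ and $\delta$. Then choose $\varepsilon$ as in Proposition 4.5, and $n_0$ large. ∎

### 4.6. Non-recovery phase

We prove Theorem 1.3(b). Take $\varepsilon$ from Theorem 1.2 with $R=1$ and $\delta=1/15$. Put $a=2\pi/T$, $h=\lfloor\phi/a\rfloor$ and $n=\lceil|x|/2\rceil$. Let $Y$ consist of $e^{iT\phi}$ and the values of $\phi$ outside $x+\Lambda_n$. For large $|x|$, the pair $(Y,h)$ is a height model on this box, in which $w_y$ collects the edges $(y,y+e_1)$ and $(y,y+e_2)$.

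Every $\varepsilon$-stiff site touches an edge whose gradient lies in
$$H_a=\{u:\ V(u)<\infty,\ \max_\pm|V(u\pm a)-V(u)|>\varepsilon/2\}.$$
Translations are continuous in $L^1$, so
$$\int_{H_a}e^{-V}\le C_\varepsilon\,\|e^{-V(\cdot+a)}-e^{-V}\|_{L^1}\longrightarrow0\qquad(a\to0).$$
By Lemmas 2.2 and 2.1, the stiff sites are $\varepsilon$-sparse for all large $T$.

The difference $\langle\phi,f\rangle-a\langle h,f\rangle$ is a function of $Y$. The claim follows from (1.2), since $\log(n/k)\ge\frac12\log(|x|/k)$. ∎

## 5. Absence of symmetry breaking

In both proofs we scramble the configuration with the field of Lemma 2.3. A broken symmetry would reveal information about the scrambling field, and Theorem 1.2 forbids this.

### 5.1. Proof of Theorem 1.4

Take $\varepsilon$ from Theorem 1.2 with $\delta=1$, and put $\varepsilon_0=\varepsilon^2/4$. Let $\sigma$ have the given Gibbs law. Independently, take $\psi$ and $h$ from Lemma 2.3 with parameter $\varepsilon_0$. Set
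$$\sigma'_x=\tau^{-h(x)}\sigma_x,\qquad Y=(\psi-h,\sigma').$$

Because $\tau$ preserves $\nu$, the pair $(Y,h)$ is a height model. Its weights are the products of those of Lemma 2.3 with $W_x(\tau^h\sigma')$. An $\varepsilon$-stiff site is $\varepsilon_0$-stiff for at least one of these two families of weights. By Lemma 2.1(i), the $\varepsilon$-stiff sites are $\varepsilon$-sparse.

Apply the map $(Y,h)\mapsto\tau^h\sigma'$ to (1.1). This gives
$$d_{\rm TV}\big(\sigma|_{\Lambda_k},(\tau\sigma)|_{\Lambda_k}\big)\le(\log(n/k))^{-1/2}.$$
Let $n\to\infty$. ∎

### 5.2. Proof of Theorem 1.5

We prove invariance under $e_1$. The proof for $e_2$ is the same, with the coordinates exchanged. Constants now depend on the norm.

Take $\varepsilon$ from Theorem 1.2 with $R=2$ and $\delta=1$. Take $\psi,h,M$ from Lemma 2.3 with parameter $(\varepsilon/3)^3$, with $\psi$ independent of $X$. Choose an integer $b\asymp D$ such that $\{\|z\|<D\}\subset(-b,b)^2$. For $D\ge D_0$ we have $b\ge3M$.

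**The scrambled configuration.** For $x\in\mathbb Z^2$, define the corner and the cell
$$a_x=bx+h(x)e_1,\qquad\mathcal C_x=a_x+[0,\,b+h(x+e_1)-h(x))\times[0,b).$$
The cells partition the plane, and each contains at most $C$ particles. Record the particles of each cell relative to its corner:
$$X_x=(X\cap\mathcal C_x)-a_x,\qquad Y=\big(\psi-h,(X_x)_{x\in\mathbb Z^2}\big).$$

The union of the cells indexed by $\Lambda_{n+1}$ is a deterministic rectangle. Apply the Gibbs property there. The partition function does not depend on $\psi$, and translation by $a_x\in\mathbb Z^2$ preserves $\nu$. So the law of $h$ given $Y$ is its law in Lemma 2.3(ii), conditioned on two requirements:

- $X_x+a_x\subset\mathcal C_x$ for every $x$;
- particles from different cells are at distance at least $D$.

Both requirements involve only differences of $h$. Cells whose second indices differ by at least $2$ are separated vertically by at least $b$. For the remaining pairs, cells whose first indices differ by at least $3$ are separated horizontally by at least $2b-3M\ge b$. Hence $(Y,h)$ is a height model of range $2$.

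**Stiff sites.** Let
$$\mathcal N=\{z:\ \|z\|\ge D,\ \min_\pm\|z\pm e_1\|<D\}.$$
A site $x$ can be $\varepsilon$-stiff only in one of three cases:

1. it is stiff for the weights of Lemma 2.3;
2. $\mathcal C_x$ or $\mathcal C_{x-e_1}$ has a particle in its rightmost strip of width one;
3. there are particles $y\in\mathcal C_x$ and $y'\in y+\mathcal N$.

Each strip in case 2 has $\nu$-measure $\lambda b$. The set $y+\mathcal N$ lies within distance one of a convex curve of length at most $CD$, so $\nu(y+\mathcal N)\le C\lambda D$.

For a hard-core interaction, the Georgii–Nguyen–Zessin formula [NZ] implies that, for every measurable $\Phi\ge0$,
$$\mathbb E\sum_{\substack{y_1,\dots,y_s\in X\\\text{distinct}}}\Phi\big(y_1,\dots,y_s;X\setminus\{y_1,\dots,y_s\}\big)\le\int\mathbb E\,\Phi(y_1,\dots,y_s;X)\,d\nu^{\otimes s}.$$

Condition on $\psi$, and let $F$ be $6$-separated. In cases 2 and 3, the particles witnessing the stiffness of $x$ lie in cells indexed by $x+\Lambda_3$. The witnesses for different points of $F$ are therefore distinct.

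In case 2, apply the inequality to the particles in the strips. In case 3, apply it to the particles $y'$, and use that there are at most $C$ choices of $y$ in each cell. Either case holds at every point of $F$ with probability at most $(C\lambda D)^{|F|}$.

If $\lambda D\le c$ with $c$ small, Lemma 2.1(ii) shows that each case defines an $(\varepsilon/3)^3$-sparse set. By Lemma 2.1(i), their union is $\varepsilon$-sparse.

**Conclusion.** Apply Theorem 1.2 with $k=\lfloor\sqrt n\rfloor$. The configuration
$$\Xi=\bigcup_{x\in\Lambda_k}(X_x+a_x)$$
is a function of $(Y,h|_{\Lambda_k})$. Replacing $h$ by $h+1$ turns it into $\Xi+e_1$. Thus $d_{\rm TV}(\Xi,\Xi+e_1)\to0$ as $n\to\infty$.

By Lemma 2.3(i), the cells indexed by $\Lambda_k$ cover any fixed bounded set with probability tending to one. So $X$ and $X+e_1$ have the same law in every bounded set. ∎

## 6. Conjecture on the locking threshold

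The restriction $\lambda\le c/D$ enters only through the bound on near-contacts in Section 5.2. We do not expect it to be optimal. Near close packing, the typical gap between neighbouring discs should be of order $D/\log(\lambda D^2)$. The lattice should be felt only when this gap is of order one. This heuristic suggests the following statement, which we have not proved.

**Conjecture.** For Euclidean discs centred on $\mathbb Z^2$, the conclusion of Theorem 1.5 holds for all large $D$ and all $\lambda\le e^{cD}$.
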